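# THE PRICE OF A SHARED SCALE: AN EXACT EFFICIENCY FLOOR FOR ADAPTIVELY TUNED BANDIT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many best of both worlds bandit algorithms pass importance weighted losses through one map shared by all arms. We determine how close this design can come to the Lai–Robbins bound. The regularizer or perturbation may be chosen from a broad class, and its parameters may depend on the whole history and even on the true instance. With many arms and small gaps, the best worst case ratio to the bound is nevertheless exactly $(3+2\sqrt2)/4\approx1.457$. This value was known only for $1/2$-Tsallis-INF with learning rate $c/\sqrt t$, so that learner, suitably tuned, is optimal in the entire class. The number of arms matters. For two arms, an adaptive learning rate alone attains the Lai–Robbins constant on the central Bernoulli family and keeps $O(\sqrt T)$ adversarial regret, which disproves the scale free floor conjecture. With three arms, merely ranking the arms by their estimates already precludes efficiency. The exact floor comes from an entropy inequality for the population of suboptimal arms. Algorithms with a separate learning rate for each arm fall outside our lower bounds.

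## 1 INTRODUCTION

Exp3, Tsallis-INF, hybrid regularizers and follow the perturbed leader (FTPL) have a common architecture. Each keeps an unbiased estimate of every arm's cumulative loss, and converts all estimates into probabilities through the same map. Much of the work on best of both worlds guarantees improves this map or tunes it from data. We ask whether any such improvement can make the learner asymptotically efficient in the sense of Lai & Robbins (1985).

Anonymous (2026) computed the answer for one family. Reduced variance Tsallis-INF with $\eta_t=c/\sqrt t$ has small gap coefficient $4/c^2+3/8+c^2/128$, against the benchmark $1/2$. The best ratio in this family is

$$\Lambda=\frac{3+2\sqrt2}{4}.$$

That paper removes the excess for two arms using forced probes, at the expense of the adversarial guarantee. It conjectures that without probes no predictable learning rate beats $\Lambda$ on two arms.

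We show that the conjecture fails for two arms, and that a much broader statement holds for many arms.

- **Many arms.** The floor $\Lambda$ applies to follow the regularized leader (FTRL) with any shared separable regularizer given by an elementary formula, under arbitrary predictable tuning. It also applies to FTPL with Fréchet or Pareto perturbations (Theorem 1). Tuned Tsallis-INF attains it (Corollary 1).
- **Three arms.** A policy that never favors an arm with a larger estimated loss cannot be efficient. This includes FTRL with arbitrary symmetric, data dependent regularizers (Theorem 2).
- **Two arms.** A predictable learning rate reaches the Lai–Robbins constant without probes and remains adversarially robust (Theorem 3).

Both lower bounds assume that the smallest estimate cannot fall superpolynomially in one round. This is automatic for plain importance weighting.

An arbitrarily tuned learner has no Markov limit, so there is no invariant law to compute. We instead study the empirical distribution of many arms with the same gap. Estimation noise spreads their scores, and a shared scale cannot suit all of them at once. De Bruijn's identity and the Cramér–Rao inequality price this spread exactly. A pathwise comparison then transfers the price to every adaptive schedule.

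## 2 RELATED WORK AND SCOPE

KL-UCB (Cappé et al., 2013) and Thompson sampling (Kaufmann et al., 2012) are efficient for stochastic Bernoulli arms. Tsallis-INF is minimax optimal against an adversary and within a factor two of the stochastic benchmark (Zimmert & Seldin, 2021). Later designs use Fréchet perturbations (Honda et al., 2023) or learning rates that balance stability and penalty (Ito et al., 2024). These works prove upper bounds.

Exact constants are recent. Anonymous (2026), the closest work, treats fixed $K$ and identifies $\Lambda$ and the small gap diffusion that we use. Riou & Honda (2026) obtain the limit process and exact coefficient for two arms with plain importance weighting. Zhan et al. (2026) use a heuristic diffusion to study best arm identification. These three analyses concern one regularizer, and their floors or limit laws for unmodified Tsallis-INF concern rates proportional to $t^{-1/2}$.

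Other algorithms keep more state for each arm. Examples are the arm dependent learning rates of Ito et al. (2022) and the pairwise evidence scores of Jin & Zhou (2026), which are efficient for Gaussian arms under sublogarithmic corruption. Our lower bounds show that some departure from a shared map is necessary.

Several ingredients are borrowed. De Bruijn's identity appears in Stam (1959). Bounding entropy production by Cauchy–Schwarz is familiar in stochastic thermodynamics (Dechant & Sasa, 2018). Comparing volatilities through convex value functions follows Hajek (1985) and El Karoui et al. (1998). The two arm learner bets in the manner of Kelly (1956). Its inverse linear sampling rule is the one that Anonymous (2026) calibrates with probes, and Jin & Zhou (2026) use a related rule.

| Question | Earlier results | Result proved here |
|---|---|---|
| Reach of the floor $\Lambda$ | Tsallis-INF with $c/\sqrt t$ | Shared links with arbitrary tuning |
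| Efficiency of symmetric FTRL | Fails for that family | Fails for all symmetric regularizers if $K\ge3$ |
| Two arms without probes | Floor conjectured | Exact efficiency, with $O(\sqrt T)$ adversarial regret |

## 3 SETUP AND ASSUMPTIONS

The losses $\ell_{t,i}$ are independent Bernoulli variables with means $\mu_1=m\in(0,1)$ and $\mu_i=m+\Delta_i<1$, where $\Delta_i>0$ for $i\ge2$. Let $N_i(T)$ count the pulls of arm $i$, and put

$$R_T=\sum_{i\ge2}\Delta_i\mathbb EN_i(T),\qquad \sigma_i^2=\mu_i(1-\mu_i),\qquad \mathrm{kl}_i=\mathrm{kl}(\mu_i,m),\qquad \mathrm{LR}=\sum_{i\ge2}\frac{\Delta_i}{\mathrm{kl}_i}.$$

For fixed $m$, $\mathrm{kl}_i=(1+O(\Delta_i))\Delta_i^2/(2\sigma_i^2)$. A policy is *consistent* on an instance if $R_T\le T^{o(1)}$ there. If it is consistent on all Bernoulli instances, then $\liminf_T\mathrm{kl}_i\,\mathbb EN_i(T)/\log T\ge1$ for each $i\ge2$ (Lai & Robbins, 1985).

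### 3.1 SCORES AND SHARED LINKS

Let $\mathcal F_{t-1}$ contain all losses and randomization before the draw in round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The learner chooses predictable probabilities $p_{t,i}>0$ and baselines $b_{t,i}\in[0,1]$, draws $I_t\sim p_t$, and sets

$$\hat\ell_{t,i}=b_{t,i}+W_t\mathbf 1\{I_t=i\}(\ell_{t,i}-b_{t,i}).$$

Here $W_t\ge1$, the pair $(I_t,W_t)$ is conditionally independent of $\ell_t$, and $\mathbb E_t[W_t\mathbf 1\{I_t=i\}]=1$ for all $i$. Both $W_t=1/p_{t,I_t}$ and geometric resampling qualify. Thus $\mathbb E_t\hat\ell_{t,i}=\mu_i$ and $\mathbb E_t|\hat\ell_{t,i}|\le2$. Define the scores, their minimum and the deficits by

$$\hat L_{t,i}=\sum_{k\le t}\hat\ell_{k,i},\qquad \underline L_t=\min_i\hat L_{t,i},\qquad D_{t,i}=\hat L_{t,i}-\underline L_t.$$

We call the policy **ranked** if the following hold almost surely.

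**(A1)** If $D_{t-1,i}<D_{t-1,j}$, then $p_{t,i}\ge p_{t,j}$.

**(A2)** For some constant $A$ and all $t$, $\underline L_t\ge\underline L_{t-1}-(t+1)^A$.

It has a **shared link with $M$ pieces** if it also satisfies the next condition.

**(A3)** There is a nondecreasing function $\mathrm{err}:[0,1]\to[0,\infty]$, tending to zero at zero, with this property. In each round some $\phi_t:(0,\infty)\to(0,\infty)$ satisfies

$$\Big|\log\frac{p_{t,i}}{\phi_t(D_{t-1,i})}\Big|\le\mathrm{err}\big(1-\max_jp_{t,j}\big)\quad\text{whenever }D_{t-1,i}>0,$$

and $(0,\infty)$ splits into at most $M$ intervals on each of which $d^2\phi_t(d)$ is monotone.

The link is **inverse square** if $d^2\phi_t(d)$ is constant in $d$. Nothing restricts how $\phi_t$ depends on time, history or the instance. Both $A$ and $\mathrm{err}$ may depend on $K$.

### 3.2 ALGORITHMS COVERED

Condition (A2) holds if all baselines vanish, or if all probabilities are at least $(t+1)^{-A}$.

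**Tsallis-INF with any predictable rate.** With regularizer $-(4/\eta_t)\sum_i\sqrt{p_i}$, the optimality conditions read

$$p_{t,i}^{-1/2}=\tfrac12\eta_tD_{t-1,i}+(\max_jp_{t,j})^{-1/2}.\tag{1}$$

This gives (A1), and (A3) with the inverse square link $4/(\eta_td)^2$. The reduced variance baseline is $b_{t,i}=\frac12\mathbf 1\{p_{t,i}\ge\eta_t^2\}$. When it is active, (1) implies $1/p_{t,i}\le D_{t-1,i}+K$. Hence $\underline L_t$ falls by at most $K/2$, and (A2) holds.

**General FTRL.** Every permutation symmetric regularizer gives (A1), since otherwise swapping two probabilities would lower the objective.

Now let the regularizer be $\sum_i\psi(p_i;\mathbf a_t)$, differentiable and strictly convex, with an interior minimizer. Suppose $\psi$ is one fixed formula in arithmetic operations, powers, exponentials and logarithms, and $\mathbf a_t$ is any predictable parameter vector. Then $\psi'(p_{t,i};\mathbf a_t)=w_t-D_{t-1,i}$ for a scalar $w_t$. The resulting links form a definable family in the real exponential field, which is o-minimal (Wilkie, 1996). In such a family the number of monotone pieces is uniformly bounded (van den Dries, 1998). So (A3) holds with $M$ depending only on the formula. This covers the Shannon, Tsallis and log barrier regularizers and their hybrids, with or without uniform exploration.

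**FTPL.** Let the perturbations be i.i.d., continuous and nonnegative, with $\mathbb P(\xi>x)\sim cx^{-\alpha}$. Symmetry gives (A1). As $\max_jp_{t,j}\to1$, the quantity $x=\eta_tD_{t-1,i}$ tends to infinity uniformly over the trailing arms. For every $z>0$,

$$\mathbb P(\xi>x+z)\,\mathbb P(\xi\le z)^{K-1}\le p_{t,i}\le\mathbb P(\xi>x).$$

Hence (A3) holds with $\phi_t(d)=c(\eta_td)^{-\alpha}$ and $M=1$.

## 4 THE FLOOR FOR MANY ARMS

**Theorem 1 (Efficiency floor for shared links).** *Fix $m\in(0,1)$ and $\varepsilon>0$. There is an integer $n=n(m,\varepsilon)$ for which the following holds. Let the suboptimal arms form groups $\mathcal G_1,\dots,\mathcal G_J$ of at least $n$ arms each, where group $j$ has common gap $\Delta_{(j)}$ and*

$$\Delta_{(1)}\le1/n,\qquad\Delta_{(j+1)}\le\Delta_{(j)}/n.$$

*Consider a ranked policy that is consistent on this instance, and whose link is inverse square or has at most $J/n$ pieces. Then*

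$$\liminf_{T\to\infty}\frac1J\sum_{j=1}^J\frac1{|\mathcal G_j|}\sum_{i\in\mathcal G_j}\frac{\mathrm{kl}_i\,\mathbb EN_i(T)}{\log T}\ge\Lambda-\varepsilon.\tag{2}$$

*If the numbers $|\mathcal G_j|/\Delta_{(j)}$ agree up to a factor $1+1/n$, then also*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge(\Lambda-\varepsilon)\,\mathrm{LR}.\tag{3}$$

The instance is fixed before the policy, so knowing the gaps does not help. For Tsallis-INF with any predictable rate one may take $J=1$, which means equal gaps. Taking groups of size $n$ shows that a policy needs $\Omega(K)$ pieces to keep the average in (2) a fixed amount below $\Lambda$.

For the matching upper bound we use Theorem 1 of Anonymous (2026). It states that for $m=1/2$, fixed $K$ and $\eta_t=c/\sqrt t$, the limit of $R_T/\log T$ for reduced variance Tsallis-INF exists. Moreover, its ratio to $\sum_{i\ge2}\Delta_i^{-1}$ tends to $4/c^2+3/8+c^2/128$ as $\max_i\Delta_i\to0$.

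**Corollary 1 (Tuned Tsallis-INF is optimal in the class).** *Let $m=1/2$. For each $K$ take a ranked policy whose shared link has $M_K=o(\log K)$ pieces. With gaps $\Delta_i=a_i\Delta$,*

$$\liminf_{K\to\infty}\ \sup_{a\in(0,1]^{K-1}}\ \liminf_{\Delta\downarrow0}\ \limsup_{T\to\infty}\frac{R_T}{\mathrm{LR}\,\log T}\ge\frac{3+2\sqrt2}4.$$

*Equality holds for reduced variance Tsallis-INF with $\eta_t=2^{9/4}/\sqrt t$.*

## 5 TWO ARMS AND THREE ARMS

Without (A3) we lose the exact constant, but efficiency is still impossible.

**Theorem 2 (Ranking precludes efficiency).** *There is an absolute constant $c_0>0$, and for each $m$ a number $\Delta_0>0$, such that the following holds. Let $K\ge3$, $\Delta_2=2\Delta$ and $\Delta_3=\Delta\le\Delta_0$. Every ranked policy that is consistent on this instance satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{kl}_2\,\mathbb EN_2(T)+\mathrm{kl}_3\,\mathbb EN_3(T)}{\log T}\ge2+c_0.$$

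*If it is consistent on all Bernoulli instances, then $\liminf_TR_T/\log T>\mathrm{LR}$ on this one.*

With two arms, the scale serves a single suboptimal arm, and the obstruction disappears. Before round $t$, put

$$S=\hat L_{t-1,2}-\hat L_{t-1,1},\qquad\tau=\tau_t=64\sqrt t,\qquad y=|S|+\tau,\qquad w=\tau/y.$$

Let $\hat\mu$ be the average observed loss of the trailing arm, with $\hat\mu=1/2$ if that arm has not been pulled or $S=0$. Define

$$\lambda=\min\Big\{\frac14,\max\Big\{4\hat\mu-2,\frac w4\Big\}\Big\},\qquad p=\max\Big\{\frac{w^3}2,\frac1{\lambda y}\Big\},\qquad\eta_t=\frac{2\big(p^{-1/2}-(1-p)^{-1/2}\big)}{|S|},\tag{4}$$

with $\eta_t=1/4$ when $S=0$. By (1), Tsallis-INF with this rate plays the trailing arm with probability $p$.

**Theorem 3 (The learning rate suffices for two arms).** *Reduced variance Tsallis-INF with the rate (4) has pseudo regret $O(\sqrt T)$ against every adaptive adversary with losses in $[0,1]$. For Bernoulli means $1/2$ and $1/2+\Delta$ with $0<\Delta<1/16$,*

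$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\frac{\Delta}{\mathrm{kl}(1/2+\Delta,1/2)}.$$

The rate is predictable, does not use $\Delta$, and involves no forced pulls. Its small gap coefficient is at most $1/2$. This disproves Conjecture 1 of Anonymous (2026), which asserts the lower bound $(3+2\sqrt2)/8$ for such learners.

## 6 WHY SHARING HAS THIS PRICE

The following calculation is informal, and Appendices B and C give its rigorous version. On a suitable clock, the normalized deficits within a group obey $dx_i=a\,d\tau+x_i\,dB_i$. The noises are independent, the input $a$ is shared, and arm $i$ is sampled at rate $V_i^2$, where $V_i=a/x_i$.

If the population average of $\log x$ grows at rate $g$, then $V$ has mean $g+\frac12$. Were $V$ equal across arms, the cost per unit growth would be $(g+\frac12)^2/g$. Its minimum is $2$, which is the Lai–Robbins value in these units.

The arms cannot stay equal. The entropy of $\log x$ increases at half its Fisher information and decreases at rate $\mathbb EV$, so in the long run the Fisher information averages $2\mathbb EV$. The Cramér–Rao inequality then forces $\operatorname{Var}V\ge\frac12\mathbb EV$ on average. The cost is therefore at least

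$$\frac{(g+\frac12)^2+\frac12(g+\frac12)}{g}=g+\frac32+\frac1{2g}\ge2\Lambda.$$

At $g=16/c^2$ the middle expression is four times the fixed scale coefficient. That formula is thus a lower bound for all schedules.

## 7 LIMITATIONS

The lower bounds are asymptotic in $T$, and the proof gives a very large $n(m,\varepsilon)$. For general links the hard instance has gaps on many scales. We do not determine the best constant for a fixed $K\ge3$, or whether the floor remains $\Lambda$ without (A3). The matching upper bound is cited, and is used only at $m=1/2$. Biased estimators and arm dependent learning rates are not covered. The stochastic part of Theorem 3 is restricted to the central family.

## 8 CONCLUSION

The number $(3+2\sqrt2)/4$ is the cost of serving many arms with one scale. Changing the regularizer, tuning from data and knowing the gaps all leave it in place. A learner that aims below it must treat arms individually or estimate losses differently.

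## REPRODUCIBILITY STATEMENT

Theorems 1–3 are proved in the appendices and use no numerical computation. Only the equality case of Corollary 1 relies on Anonymous (2026).

## AI USE DISCLOSURE

An AI system produced this manuscript, including its proofs. It has not been independently refereed.

## GUIDE TO THE PROOFS

| Result | Proof location | Main ingredients |
|---|---|---|
| Theorem 1, Corollary 1 | Appendices A, B, C | Entropy inequality, pathwise comparison, averaging over gaps |
| Theorem 2 | Appendices A, D | Perturbed logarithmic potential |
| Theorem 3 | Appendix E | Cubic safety floor, inverse moment, logarithmic growth |

The letter $C$ denotes a finite constant whose value may change between occurrences.

## A TWO ESTIMATES FOR THE DEFICITS

Put $\vartheta_t=\underline L_t-\underline L_{t-1}-\ell_{t,1}$, $\theta_t=\mathbb E_t|\vartheta_t|$ and $q_{t,i}=\Delta_i^2p_{t,i}/\sigma_i^2$. Then

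$$D_{t,i}-D_{t-1,i}=\hat\ell_{t,i}-\ell_{t,1}-\vartheta_t.\tag{5}$$

In particular, the deficit of an unplayed arm changes by at most $1+|\vartheta_t|$.

**Lemma 1 (The minimum follows the best arm).** *A consistent ranked policy satisfies $\sum_{t\le T}\mathbb E\theta_t\le T^{o(1)}$.*

*Proof.* Let $Q_T=\sum_{t\le T}\mathbb E(1-p_{t,1})\le T^{o(1)}$ and $d_t=D_{t,1}$. By (A1), $d_{t-1}>0$ implies $p_{t,1}\le1/2$. Hence $\sum_{t\le T}\mathbb P(d_{t-1}>0)\le2Q_T$.

If $j$ has minimal score at time $t-1$, then $d_t\ge d_{t-1}+\hat\ell_{t,1}-\hat\ell_{t,j}$. So $\mathbb E_t(d_{t-1}-d_t)_+\le4\cdot\mathbf 1\{d_{t-1}>0\}$, and the expected total decrease of $d$ through time $T$ is at most $8Q_T$. Since $W_t\ge1$, we also have

$$\mathbb E_t|\hat\ell_{t,1}-\ell_{t,1}|\le\mathbb E_t\big|W_t\mathbf 1\{I_t=1\}-1\big|=2(1-p_{t,1}).$$

Let $T'=\lceil T+T(T+1)^A\rceil$. By (A2) and the last display, $\mathbb E(d_T-T')_+\le2Q_T$. If $d$ vanishes somewhere in $[T,T+T')$, then $d_T$ is at most its total decrease through $2T'$. By Markov's inequality, the contrary event has probability at most $2Q_{2T'}/T'$. Thus $\mathbb E\min\{d_T,T'\}\le10Q_{2T'}$.

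The total variation of $d$ on $[0,T]$ is $d_T$ plus twice its total decrease. Since $\vartheta_t=\hat\ell_{t,1}-\ell_{t,1}-(d_t-d_{t-1})$, the sum in the lemma is at most $30Q_{2T'}\le T^{o(1)}$. ∎

Let $\psi_\gamma(z)=\sup_{|y|\le\gamma}(yz-y^2/2)$ be the Huber function. If $f$ is convex and $f''\ge c\ge0$ within distance $\gamma$ of $x$, then

$$f(x+z)\ge f(x)+f'(x)z+c\,\psi_\gamma(z).\tag{6}$$

**Lemma 2 (Rare sampling forces noise).** *For $i\ge2$ let $\zeta=(D_{t,i}-D_{t-1,i})/\Delta_i$. For every predictable $\gamma>0$,*

$$|\mathbb E_t\zeta-1|\le\frac{\theta_t}{\Delta_i},\qquad\mathbb E_t\psi_\gamma(\zeta)\ge\frac12\min\Big\{\frac1{q_{t,i}},\frac{\gamma\sigma_i^2}{\Delta_i}\Big\}-\frac{\gamma\theta_t}{\Delta_i}.$$

*Proof.* The first bound follows from (5). For the second, take

$$y=\kappa\mathbf 1\{I_t=i\}(\ell_{t,i}-\mu_i),\qquad\kappa=\min\{\gamma,1/(\Delta_ip_{t,i})\}.$$

Independence gives $\mathbb E_t[y(\hat\ell_{t,i}-\ell_{t,1})]=\kappa\sigma_i^2$ and $\mathbb E_ty^2=\kappa^2\sigma_i^2p_{t,i}\le\kappa\sigma_i^2/\Delta_i$. Now use $\psi_\gamma(\zeta)\ge y\zeta-y^2/2$. ∎

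## B THE ENTROPY INEQUALITY

Let $C_*=2\Lambda=\frac32+\sqrt2$, so that $(C_*-\frac12)^2=2C_*$. Write $\mathrm{Ent}$ for differential entropy, and for a positive random variable $\xi$ define

$$\Psi(\xi)=C_*\,\mathbb E\log\xi-\tfrac12\mathrm{Ent}(\log\xi).$$

We use de Bruijn's identity (Stam, 1959). If $Y$ has finite variance and $Z$ is an independent standard normal, then for $u>0$ the derivative of $\mathrm{Ent}(Y+\sqrt uZ)$ is half the Fisher information of $Y+\sqrt uZ$.

**Lemma 3 (Cost of growth).** *Suppose $\log\xi$ has finite variance and finite entropy, and $\mathbb E\xi^{-2}<\infty$. Let $a,\rho>0$ and $G=\exp(\sqrt{\rho a}\,Z-\rho a/2)$, with $Z$ independent of $\xi$. Then $G\xi+a$ satisfies the same hypotheses, and*

$$\Psi(G\xi+a)-\Psi(\xi)\le\frac a\rho\,e^{3\rho a}\,\mathbb E\xi^{-2}.$$

*Proof.* Let $Y_u=\log\xi+\sqrt uZ$ have density $g_u$. Gaussian convolution gives $\int g_u'=0$ and $\int e^{-y}g_u'(y)\,dy=\mathbb Ee^{-Y_u}$. By Cauchy–Schwarz, the Fisher information of $Y_u$ is at least

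$$\frac{(\mathbb Ee^{-Y_u})^2}{\operatorname{Var}(e^{-Y_u})}=\frac1{Q_u-1},\qquad Q_u=e^u\frac{\mathbb E\xi^{-2}}{(\mathbb E\xi^{-1})^2}.$$

Put $Q=Q_{\rho a}$ and $\nu=\mathbb E(G\xi)^{-1}$, so that $Q\nu^2=\mathbb E(G\xi)^{-2}=e^{3\rho a}\mathbb E\xi^{-2}$. Integrate de Bruijn's identity, using $Q_u\le Q$ and $\mathrm{Ent}(Y_u)\ge\mathrm{Ent}(Y_0)$ at the lower endpoint. This yields

$$\Psi(G\xi)-\Psi(\xi)\le-\frac{\rho a}4\Big(2C_*+\frac1{Q-1}\Big).$$

The logarithm of the derivative of $y\mapsto\log(e^y+a)$ is $-\log(1+ae^{-y})$. Therefore

$$\Psi(G\xi+a)-\Psi(G\xi)=(C_*+\tfrac12)\,\mathbb E\log\Big(1+\frac a{G\xi}\Big)\le(C_*+\tfrac12)a\nu\le\frac{aQ\nu^2}\rho+\frac{\rho a}4\cdot\frac{(C_*+\frac12)^2}Q.$$

Cauchy–Schwarz gives

$$\frac{(C_*+\frac12)^2}{Q}\le(C_*-\tfrac12)^2+\frac1{Q-1}=2C_*+\frac1{Q-1}.$$

Adding the two increments proves the inequality. The computation also shows that the entropy stays finite, and the moment conditions are immediate. ∎

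## C PROOF OF THE FLOOR

### C.1 ONE GROUP ON ONE BLOCK OF TIME

Fix a group of $n_0$ arms with gap $\Delta$ and variance $\sigma^2$, and integers $H\ge2$ and $s\ge1$. For $0\le k\le2Hs$ put

$$x_{k,i}=\frac{D_{k,i}}{\Delta s},\qquad u_{k,i}=s\,q_{k+1,i},\qquad V=\sigma^2\Delta^{-1/4},\qquad v_{k,i}=\min\{1/u_{k,i},V\}.$$

Let $\langle\cdot\rangle_k$ denote the average over the group at time $k$. The cost of the block is

$$\Gamma=\frac1s\sum_{k=s}^{2Hs-1}\langle u\rangle_k.$$

Let $\mathcal T_L$ consist of the nonnegative convex $f\in C^4[0,\infty)$ with $|f^{(j)}(x)|\le L(1+x)^{-1-j}$ for $0\le j\le4$. Fix regular conditional laws, and let $P_kf$ be the conditional mean of $\langle f\rangle_{k+1}$ given $\mathcal F_k$. Apply (6) with radius $\Delta^{3/4}$, and Lemma 2 with $\gamma=s\Delta^{3/4}$. Almost surely, simultaneously for all $f\in\mathcal T_L$,

$$P_kf-\langle f\rangle_k\ge\frac1s\Big\langle f'+\frac v2f''\Big\rangle_k-\frac Ls\Big(\sqrt\Delta+\frac{2\theta_{k+1}}\Delta\Big).\tag{7}$$

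Define $\mathcal M_k(f)=\sum_{j<k}(\langle f\rangle_{j+1}-P_jf)$ and $\|f\|=\sup_x(1+x)^3|f''(x)|$. The next bound is uniform in $f$, which will let us choose test functions after seeing the path.

**Lemma 4 (Uniform fluctuations).** *There is a random variable $\mathfrak M$ such that $|\mathcal M_k(f)|\le\mathfrak M\|f\|$ for all $k\le2Hs$ and all $C^2$ functions with $f$ and $f'$ vanishing at infinity. Moreover,*

$$\limsup_{s\to\infty}\mathbb E\mathfrak M\le(1+2H)/\sqrt{n_0}.$$

*Proof.* Let $\chi_a(x)=(a-x)_+$. Since $f=\int_0^\infty f''(a)\chi_a\,da$ when $\|f\|<\infty$, we may take

$$\mathfrak M=\int_0^\infty\max_k|\mathcal M_k(\chi_a)|\,(1+a)^{-3}\,da.$$

Put $\epsilon_s=\sum_{t\le2Hs}\mathbb E\theta_t/(\Delta s)$, which tends to zero by Lemma 1. For one arm, let $U_k=\chi_a(x_{k,i})\in[0,a]$ and $\delta U_k=U_{k+1}-U_k$. Convexity gives $\mathbb E[\delta U_k\mid\mathcal F_k]\ge-(1+\theta_{k+1}/\Delta)/s$. The identity $(\delta U_k)^2=U_{k+1}^2-U_k^2-2U_k\delta U_k$ then yields

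$$\mathbb E\sum_k(\delta U_k)^2\le a^2+2a(2H+\epsilon_s).$$

Split each increment of $\langle\chi_a\rangle$ into the contribution of the played arm and that of the others. Only one arm is played per round. So the compensated sum of the first contributions has second moment at most $(a+2H+\epsilon_s)^2/n_0$.

By (5), the second contribution is the sum of a term bounded by $1/(\Delta s)$ and a term bounded by $|\vartheta_{k+1}|/(\Delta s)$. Doob's inequality and the triangle inequality give

$$\mathbb E\max_k|\mathcal M_k(\chi_a)|\le\frac{2(a+2H+\epsilon_s)}{\sqrt{n_0}}+\frac{2\sqrt{2Hs}}{\Delta s}+2\epsilon_s.$$

Integrating over $a$ finishes the proof. ∎

Given $\bar\rho,B\ge1$, call $[1/B,B]$ the *window*. For arms with $x_{k,i}$ in the window, put

$$r_{k,i}=\min\{1/(u_{k,i}x_{k,i}^2),\bar\rho\},\qquad\rho_k=\max_ir_{k,i},\qquad\omega_k=\rho_k-\min_ir_{k,i}.$$

If the window holds no arm, set $\rho_k=\bar\rho$ and $\omega_k=0$. When $V\ge\bar\rho B^2$, every arm in the window satisfies

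$$v_{k,i}\ge(\rho_k-\omega_k)x_{k,i}^2,\qquad u_{k,i}\ge(1/\rho_k-1/\bar\rho)\,x_{k,i}^{-2}.\tag{8}$$

We collect all errors in

$$\mathfrak E=\mathfrak M+\sqrt\Delta+\frac1V+\frac1s+\frac1{\Delta s}\sum_{t\le2Hs}\theta_t+\frac1s\sum_{k=s}^{Hs-1}\omega_k.$$

### C.2 A PATHWISE LOWER BOUND

**Proposition 1.** *For every $\varepsilon>0$ there are $H,\bar\rho,B$ and $e_0>0$, depending only on $\varepsilon$, such that $\mathfrak E\le e_0$ implies $\Gamma\ge(C_*-\varepsilon)\log(2H)$.*

*Proof.* Take $H$ large, and put $h=\log(2H)$ and $\bar\rho=He^{462h}$. We will then choose a small $\delta$, a large $B\ge1/\delta$ and a small $e_0$, in that order. Note that a small $e_0$ forces $s$ and $V$ to be large. Fix a path with $\mathfrak E\le e_0$. Since $C_*<3$, we may assume $\Gamma\le3h$.

*Step 1: few deficits are small.* Let $f(x)=\log\frac{x+H}{x+1/B}$ and $w=-f'$. Direct calculation gives

$$f''\ge w^2,\qquad w=\frac{2(\cosh f-1)}{H-1/B}\ge\frac{f^2}H.$$

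Since $2w\le2/v+vw^2/2$, we have $f'+vf''/2\ge w-2u-2/V$. Put $F_k=\langle f\rangle_k\ge0$. For small $e_0$, summing (7) and using Lemma 4 gives

$$F_k\ge F_j+\frac1s\sum_{l=j}^{k-1}\langle w\rangle_l-7h\qquad(s\le j\le k\le2Hs).\tag{9}$$

Suppose $F_j>11h$ for some $j\in[s,Hs]$. Define $y_k=F_j-7h+(Hs)^{-1}\sum_{l=j}^{k-1}F_l^2$. By (9) and Jensen's inequality, $4\le y_k\le F_k\le\log(HB)\le Hs$. Hence $y_{k+1}\ge y_k+y_k^2/(Hs)$, and so

$$1/y_{k+1}\le1/y_k-1/(2Hs).$$

After $Hs$ steps the right side is negative, which is impossible. Thus $F_k\le11h$ on $[s,Hs]$. This bound and (9) yield

$$\langle\mathbf 1\{x<1/B\}\rangle_k\le\frac{11h}{\log(HB/2)}\quad(s\le k\le Hs),\qquad\frac1s\sum_{k=s}^{Hs-1}\Big\langle\frac1{x+1/B}\Big\rangle_k\le19h.\tag{10}$$

*Step 2: comparison with a frozen schedule.* Regard the realized $\rho_s,\dots,\rho_{Hs-1}$ as constants, and reset $\rho_k=\omega_k=0$ for $k<s$. On a separate probability space with expectation $\bar{\mathbb E}$, take independent standard normals $Z,Z_0,Z_1,\dots$ and define

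$$\xi_0=e^Z,\qquad\xi_{k+1}=G_k\xi_k+\frac1s,\qquad G_k=\exp\Big(\sqrt{\rho_k/s}\,Z_k-\frac{\rho_k}{2s}\Big).$$

Fix $l\in[s,Hs]$, and let $g(x)=(x+\delta)^{-a}$ with $a\in\{1,2\}$. For $k\le l$ put

$$f_k(x)=\bar{\mathbb E}[g(\xi_l)\mid\xi_k=x]=\bar{\mathbb E}g(Gx+Y),$$

where $G=\prod_{j=k}^{l-1}G_j$ and $Y\ge0$ does not depend on $x$. In this step $L$ denotes constants depending only on $H,\bar\rho,\delta$.

Each $f_k$ is convex and decreasing. It belongs to $\mathcal T_L$, because $1+Gx\ge\min\{1,G\}(1+x)$ and $G$ is a mean one lognormal with logarithmic variance at most $\bar\rho H$.

We have $f_k(x)=\bar{\mathbb E}f_{k+1}(G_kx+1/s)$ and $f_k''(x)=\bar{\mathbb E}[G_k^2f_{k+1}''(G_kx+1/s)]$. Expand these in $1/s$ and $\log G_k$, using the four derivative bounds that define $\mathcal T_L$. The result is

$$\sup_x\Big|f_k-f_{k+1}-\frac1s\Big(f_{k+1}'+\frac{\rho_k}2x^2f_{k+1}''\Big)\Big|\le Ls^{-3/2},\qquad\|f_k-f_{k+1}\|\le\frac Ls.\tag{11}$$

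For $f\in\mathcal T_L$, the quantity $x^2f''(x)$ is at most $L$ everywhere and at most $L/B$ outside the window. By (8), every arm therefore satisfies

$$vf''\ge\rho_kx^2f''-L(\omega_k+\bar\rho/B).$$

Apply (7) to $f_{k+1}$, use (11), and sum over $k<l$. Since all deficits start at zero,

$$\langle g\rangle_l-f_0(0)\ge\sum_{k<l}(\mathcal M_{k+1}-\mathcal M_k)(f_{k+1})-L(\mathfrak E+1/B).$$

Summation by parts turns the sum into $\mathcal M_l(g)-\sum_{k<l}\mathcal M_k(f_{k+1}-f_k)$. By Lemma 4 and (11), this has absolute value at most $L\mathfrak M$. Also $f_0(0)\ge\bar{\mathbb E}f_0(\xi_0)=\bar{\mathbb E}g(\xi_l)$. Hence

$$\langle g\rangle_l\ge\bar{\mathbb E}g(\xi_l)-L(\mathfrak E+1/B).\tag{12}$$

*Step 3: removing the truncations.* Let $\tau_l=s^{-1}\sum_{k<l}\rho_k\le\bar\rho H$. Since $\xi_s=1+e^Z\ge1$, we have $\xi_l\ge\prod_{k=s}^{l-1}G_k$. Also $\bar{\mathbb E}\xi_l\le2H$. Thus for $a>0$,

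$$(2H)^{-a}\le\bar{\mathbb E}\xi_l^{-a}\le e^{a(a+1)\tau_l/2}.\tag{13}$$

The upper bound shows that $\bar{\mathbb E}(\xi_l+\delta)^{-a}\to\bar{\mathbb E}\xi_l^{-a}$ as $\delta\downarrow0$, uniformly over schedules and over $l$. By (10), restricting $\langle(x+\delta)^{-2}\rangle_l$ to the window loses at most $11h\delta^{-2}/\log(HB/2)+B^{-2}$. The lower bound in (13) turns these additive errors, and the one in (12), into relative errors. Choosing $\delta$, then $B$, then $e_0$, we obtain for all $l\in[s,Hs]$

$$\Big\langle\frac1{x+1/B}\Big\rangle_l\ge\frac12\bar{\mathbb E}\xi_l^{-1},\qquad\big\langle x^{-2}\mathbf 1\{1/B\le x\le B\}\big\rangle_l\ge\Big(1-\frac1h\Big)\bar{\mathbb E}\xi_l^{-2}.\tag{14}$$

By (10) and (14), $s^{-1}\sum_{k=s}^{Hs-1}\bar{\mathbb E}\xi_k^{-1}\le38h$. So some $l\in[s,Hs)$ has $\bar{\mathbb E}\xi_l^{-1}\le76h/H$. For this $l$, Jensen's inequality gives

$$\bar{\mathbb E}\log\xi_l\ge h-\log(152h)\ge0.\tag{15}$$

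For large $s$, the recursion implies

$$\bar{\mathbb E}\log\xi_{k+1}-\bar{\mathbb E}\log\xi_k\le-\frac{\rho_k}{2s}+\frac2s\bar{\mathbb E}\xi_k^{-1}.$$

Sum from $s$ to $l-1$, and use (15) together with $\bar{\mathbb E}\log\xi_s\le1$. This gives $\tau_l\le154h$. By (13), $\bar{\mathbb E}\xi_k^{-2}\le e^{462h}=\bar\rho/H$ for $s\le k\le l$. Now (8) and (14) yield

$$\Gamma\ge\Big(1-\frac1h\Big)\frac1s\sum_{k=s}^{l-1}\frac{\bar{\mathbb E}\xi_k^{-2}}{\rho_k}-1.\tag{16}$$

*Step 4: entropy.* Lemma 3 with $a=1/s$ gives

$$\frac1s\sum_{k=s}^{l-1}\frac{\bar{\mathbb E}\xi_k^{-2}}{\rho_k}\ge e^{-3\bar\rho/s}\big(\Psi(\xi_l)-\Psi(\xi_s)\big).$$

Here $\Psi(\xi_s)$ is a finite absolute constant, and $e^{-3\bar\rho/s}\ge1-1/h$ for small $e_0$. By (15), $\bar{\mathbb E}|\log\xi_l|\le2\log(1+\bar{\mathbb E}\xi_l)\le4h$. The Laplace law maximizes entropy for a given absolute mean, so $\mathrm{Ent}(\log\xi_l)\le\log(8eh)$.

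Combining these bounds with (15) and (16) gives $\Gamma\ge C_*h-C\log h$ for an absolute constant $C$. This proves the proposition once $H$ is large. ∎

### C.3 AVERAGING OVER GROUPS

*Proof of Theorem 1.* Fix $\varepsilon'>0$ and take the constants of Proposition 1 for $\varepsilon'$. Take $n>B^2$ so large that every $\sigma_i^2$ is at least $\sigma_0^2=m(1-m)/2$. In deficit units, the window of group $j$ is $[s\Delta_{(j)}/B,\ sB\Delta_{(j)}]$, and these intervals are disjoint. For an arm in its window,

$$r_{k,i}=\min\Big\{\frac{\sigma_i^2s}{p_{k+1,i}D_{k,i}^2},\ \bar\rho\Big\}.$$

Put $\rho'=\bar\rho/\sigma_0^2$ and $\Xi(d)=\min\{s/(d^2\phi_{k+1}(d)),\rho'\}$. By (A3), $r_{k,i}$ differs from $\min\{\sigma_i^2\Xi(D_{k,i}),\bar\rho\}$ by at most $\bar\rho\,\iota_k$, where $\iota_k=\min\{1,\mathrm{err}(1-p_{k+1,1})\}$.

The function $\Xi$ takes values in $[0,\rho']$ and has at most $M$ monotone pieces. Its oscillations over disjoint intervals therefore sum to at most $2M\rho'$. Consequently

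$$\sum_{j=1}^J\omega_k^{(j)}\le2M\rho'+2J\bar\rho\,\iota_k.$$

For an inverse square link the first term is absent. Consistency and Markov's inequality give $s^{-1}\sum_{k<Hs}\mathbb E\iota_k\to0$. Together with Lemmas 1 and 4 and $M\le J/n$, this shows

$$\limsup_{s\to\infty}\frac1J\sum_j\mathbb E\mathfrak E_j\le\frac{2+2H}{\sqrt n}+\frac1{\sigma_0^2n^{1/4}}+\frac{2H\rho'}n.$$

Choose $n$ so that the right side is below $\varepsilon'e_0$. Markov's inequality and Proposition 1 give, for all large $s$,

$$\frac1J\sum_j\mathbb E\Gamma_j\ge(1-\varepsilon')(C_*-\varepsilon')\log(2H).$$

Sum over the disjoint blocks with $s=(2H)^r$ that end by time $T$. We obtain

$$\liminf_{T\to\infty}\frac1J\sum_j\frac1{|\mathcal G_j|}\sum_{i\in\mathcal G_j}\frac{\Delta_i^2\,\mathbb EN_i(T)}{\sigma_i^2\log T}\ge(1-\varepsilon')(C_*-\varepsilon').$$

The expansion of $\mathrm{kl}_i$ gives (2) for small $\varepsilon'$ and large $n$.

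The ratio $R_T/(\mathrm{LR}\log T)$ is an average of the same nonnegative group terms as in (2), with weights proportional to $|\mathcal G_j|\Delta_{(j)}/\mathrm{kl}_{(j)}$. Under the additional hypothesis these weights are $(1+O(1/n))/J$. Enlarging $n$ proves (3). ∎

*Proof of Corollary 1.* Given $\varepsilon$, take $J=nM_K$ and $\Delta_{(j)}=n^{1-j}\Delta$. Since $Kn^{-J}\to\infty$, for large $K$ we can choose group sizes that are at least $n$ and proportional to the gaps up to a factor $1+1/n$. If the policy is inconsistent on this instance, the upper limit in $T$ is infinite. Otherwise (3) applies for $\Delta\le1/n$.

The equality case follows from the result quoted in Section 4, since $\mathrm{LR}\sim\frac12\sum_i\Delta_i^{-1}$. ∎

## D PROOF OF THE THREE ARM THEOREM

Fix $\varepsilon>0$ and a large horizon $T$, and put $\kappa=T^\varepsilon$. For $i\in\{2,3\}$ let $x_i=(D_i+\kappa)/\Delta_i$, and set $z=\log(x_2/x_3)$ and $Y=1/x_2+1/x_3$.

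**The potential.** Choose a nonzero smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-\log3,-\log2)$. Define $\beta>0$, and $g$ with $g(0)=0$, by

$$\beta=\frac18\int\chi(y)\operatorname{sech}^2(y/2)\,dy,\qquad g'(z)=\cosh^2(z/2)\int_{-\infty}^z(\chi(y)-2\beta)\operatorname{sech}^2(y/2)\,dy.$$

Then $g''-\tanh(z/2)g'=\chi-2\beta$. To the left of the support of $\chi$ we have $g'=-2\beta(1+e^z)$, and to the right $g'=2\beta(1+e^{-z})$. So $g',g'',g'''$ are bounded.

For a small absolute constant $\alpha>0$, let

$$f(x_2,x_3)=-(2+\alpha\beta)(\log x_2+\log x_3)-\alpha g(z).$$

With $a_2=\beta+g'$ and $a_3=\beta-g'$,

$$\partial_if=-\frac{2+\alpha a_i}{x_i},\qquad\partial_i^2f=\frac{2+\alpha(a_i-g'')}{x_i^2}.$$

Thus $f$ is decreasing and convex in each coordinate separately.

**One coordinate at a time.** In this paragraph and the next, $o(1)$ tends to zero with $\Delta$, uniformly in the state. Let $\delta_if$ be the change of $f$ in round $t$ when only coordinate $i$ is updated. Put

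$$u_i=\max\{q_{t,i}x_i,\ \Delta_i/(\sigma_i^2\sqrt\Delta)\}.$$

Lemma 2 and (6) with $\gamma=\sqrt\Delta\,x_i$ give $q_{t,i}+\mathbb E_t\delta_if\ge E_i/x_i-C\theta_t/\kappa$, where

$$E_i=u_i+\frac{1+\alpha(a_i-g'')/2-o(1)}{u_i}-2-\alpha a_i-o(1).$$

Minimizing over $u_i$ gives the first of the following bounds, and the second is direct:

$$E_i\ge-\frac\alpha2(a_i+g'')-C\alpha^2-o(1),\qquad E_i\ge\frac12\Big(u_i+\frac1{u_i}-2\Big)-C\alpha-o(1).$$

**Using the ranking.** Suppose first that $\chi(z)=0$. Since $1/x_2-1/x_3=-Y\tanh(z/2)$, the first bound and the equation for $g$ give

$$\sum_iE_i/x_i\ge\big(\alpha\beta/2-C\alpha^2-o(1)\big)Y.$$

Suppose next that $\chi(z)>0$. Then $2<x_3/x_2<3$, so $D_2<D_3$. By (A1), for small $\Delta$ we have $q_{t,2}\ge3.9\,q_{t,3}$, and hence $q_{t,2}x_2\ge1.3\,q_{t,3}x_3$. Some $i$ therefore has $|\log u_i|\ge1/8$, which gives $u_i+1/u_i-2\ge1/64$. Each $1/x_i$ is at least $Y/4$. The second bound now yields

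$$\sum_iE_i/x_i\ge\big(1/512-C\alpha-o(1)\big)Y.$$

Fix $\alpha$ small and then $\Delta_0$ small. In both cases the sum is at least $2cY$ for an absolute $c>0$.

**The interaction term.** Let $l_i$ be the increment of $\log x_i$. The full increment of $f$ differs from $\delta_2f+\delta_3f$ by a mixed second difference of $\alpha g$. This is at most $C\min\{1,|l_i|\}|l_j|$ for either ordering $(i,j)$ of the two arms.

Take $j$ to be an unplayed arm. By (5), $|l_j|\le(1+|\vartheta_t|)/\kappa$. Also $\min\{1,|l_i|\}\le2|\zeta_i|/x_i$, where the increment $\zeta_i$ of $x_i$ has $\mathbb E_t|\zeta_i|\le(3+\theta_t)/\Delta_i$. So the interaction has conditional absolute mean at most $CY/(\kappa\Delta)+C\theta_t/\kappa$. For large $T$ we conclude that

$$q_{t,2}+q_{t,3}+\mathbb E_tf(x_t)-f(x_{t-1})\ge cY_{t-1}-C\theta_t/\kappa.\tag{17}$$

**Summation.** Let $N=\mathbb E\sum_{t\le T}(q_{t,2}+q_{t,3})$. We may assume $4+2\alpha\beta<5$ and $N\le5\log T$. By Lemma 1, the error terms in (17) have vanishing expected sum.

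Since $f(x_T)\le f(x_0)$, summing (17) gives $\sum_{t<T}\mathbb EY_t=O(\log T)$. Choose $t<T$ with $\mathbb EY_t=O(T^{-1}\log T)$. Monotonicity gives $f(x)\le(4+2\alpha\beta)\log Y$. By Jensen's inequality,

$$\mathbb Ef(x_t)\le-(4+2\alpha\beta)\log T+O(\log\log T).$$

Moreover $f(x_0)=-(4+2\alpha\beta)\varepsilon\log T+O(1)$. Summing (17) up to $t$ now gives

$$N\ge(4+2\alpha\beta)(1-\varepsilon)\log T-O(\log\log T).$$

Let $T\to\infty$ and then $\varepsilon\downarrow0$, and use the expansion of $\mathrm{kl}_i$. After reducing $\Delta_0$, this proves the first claim with $c_0=\alpha\beta/2$. The second follows by combining it with the Lai–Robbins bound for each arm. ∎

## E PROOF OF THE TWO ARM THEOREM

We use the notation of (4), and write $S_t$ for the score difference after round $t$. Since $w/4\le\lambda\le1/4$,

$$\max\{w^3/2,\ 4/y\}\le p\le\max\{w^3/2,\ 4/\tau\}\le1/2.$$

### E.1 BASELINES AND ADVERSARIAL REGRET

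Both baselines are always active. If $|S|\ge\tau$, then $p\ge2/|S|$, so $\eta_t^2\le4/(pS^2)\le p$. If $|S|<\tau$, then $p\ge1/16$ and $p^{-1/2}\le\sqrt2(1+2|S|/\tau)$. For $S\ne0$, the inequality $p^{-1/2}+(1-p)^{-1/2}\ge2\sqrt2$ gives $\eta_t\le8\sqrt2/\tau$. So in this case too $\eta_t^2\le1/16\le p$.

The increment $Z=S_t-S_{t-1}$ therefore satisfies

$$\mathbb E_tZ=\mathbb E_t[\ell_{t,2}-\ell_{t,1}],\qquad|Z|\le\frac1{2p}\le\frac y8,\qquad\mathbb E_t|Z|\le1,\qquad\mathbb E_tZ^2\le\frac1{2p}.$$

Define

$$U_t(S)=(-S)_++\frac{\tau_t^3}{4(|S|+\tau_t)^2},\qquad\pi_t=-U_t'(S_{t-1}).$$

Thus $\pi_t=w^3/2$ for $S\ge0$ and $\pi_t=1-w^3/2$ for $S<0$. In both cases $|p_{t,2}-\pi_t|\le4/\tau$.

We have $U_t''=3w^3/(2y)$ and $\partial_\tau U\le3w^2/4$, and a step leaves $y$ above $7/8$ of its value. Taylor's theorem gives

$$\mathbb E_tU_{t+1}(S_t)-U_t(S_{t-1})\le-\pi_t\mathbb E_tZ+\frac{w^3}{py}+\frac{Cw^2}{\sqrt t}.\tag{18}$$

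The last two terms are $O(t^{-1/2})$, and $U\ge0$. Summation shows that the regret against arm 1, which equals $\mathbb E\sum_tp_{t,2}\mathbb E_tZ$, is $O(\sqrt T)$. Arm 2 is symmetric.

### E.2 THE SAFETY FLOOR HAS FINITE COST

Now take the Bernoulli instance. Constants may depend on $\Delta$ and on the number $\varepsilon$ chosen below. Put $F_0=\log$ and $F_\beta(y)=-y^{-\beta}/\beta$ for $\beta>0$, and define

$$G_\beta(\lambda)=\mathbb EF_\beta\big(1+\lambda(\ell_{t,2}-\tfrac12)\big)-F_\beta(1).$$

Each $G_\beta$ is concave and vanishes at zero. Also $G_\beta\to G_0$ as $\beta\downarrow0$, and $G_0(4\Delta)=\mathrm{kl}_2$.

Choose an interval $\mathcal I=[4\Delta-\varepsilon,4\Delta+\varepsilon]\subset(0,1/4)$ on which $G_0>\varepsilon$. Then choose $\beta\in(0,1]$ with $G_\beta(4\Delta+\varepsilon)>0$. By concavity, $G_\beta(\lambda)/\lambda\ge c>0$ on $(0,4\Delta+\varepsilon]$.

Call a round *misled* if the empirical mean $\hat\mu_2$ of arm 2 has $4\hat\mu_2-2\notin\mathcal I$. Each sample count precedes at most one pull of arm 2, so Hoeffding's inequality gives

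$$\sum_t\mathbb E[p_{t,2}\mathbf 1\{\text{misled}\}]<\infty.\tag{19}$$

Let $Y_t=(S_{t-1})_++\tau_t$ and $X_t=(\tau_t^{3/2}/Y_t)^\beta$. For $S\ge0$,

$$\frac{w^3}{py}\le\frac2y\min\Big\{1,\frac{\tau^3}{y^2}\Big\}\le\frac{2X_t}{Y_t}.$$

For $S<0$ the left side is at most $2/\tau\le2X_t/Y_t$. Young's inequality gives $Cw^2/\sqrt t\le\Delta\pi_t/2+Ct^{-3/2}$. Hence (18) implies

$$\frac\Delta2\sum_{t\le T}\mathbb E\pi_t\le C+2\sum_{t\le T}\mathbb E\frac{X_t}{Y_t}.\tag{20}$$

To bound the right side, first suppose $S\ge\tau$. Then $S$ stays positive during the step, and $Y_t=y$. Put $\lambda'=1/(py)\le\lambda$. A pull of arm 2 multiplies $y$ by $1+\lambda'(\ell_{t,2}-\frac12)$. A pull of arm 1 adds a centered variable bounded by one. Thus for $b\in\{0,\beta\}$,

$$\mathbb E_tF_b(y+Z)-F_b(y)\ge y^{-b-1}\Big(\frac{G_b(\lambda')}{\lambda'}-\frac Cy\Big).\tag{21}$$

We also have $\lambda'\le2/(w^2\tau)=2y^2/\tau^3$, and $\min\{w/4,2/(w^2\tau)\}\to0$ uniformly in $w$. So for large $t$, the inequality $\lambda'>4\Delta+\varepsilon$ can hold only on misled rounds. When it holds, $y^2/\tau^3\ge2\Delta$, and hence $X_t/y\le Cp$.

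Replacing $\tau_t$ by $\tau_{t+1}$ adds at most $2X_t/t$ to $X$. Separating the cases $y\le\beta ct/8$ and $y>\beta ct/8$ gives

$$2X_t/t\le\beta cX_t/(4y)+Ct^{-1-\beta/4}.$$

If instead $S<\tau$, then $\pi_t\ge1/16$. In this case both $X_t/Y_t$ and the upward drift of $X$ are $O(t^{-1/4})$, because $X$ is $\tau^{-1/2}$-Lipschitz in $S$.

Combining the cases, for all large $t$,

$$\mathbb E_tX_{t+1}-X_t\le-\frac{\beta c}2\frac{X_t}{Y_t}+C\big(p_{t,2}\mathbf 1\{\text{misled}\}+t^{-1/4}\pi_t+t^{-1-\beta/4}\big).$$

Sum this inequality, use (19), and substitute into (20). The terms $t^{-1/4}\mathbb E\pi_t$ are eventually absorbed by the left side. Therefore

$$\sum_t\mathbb E\pi_t<\infty.\tag{22}$$

### E.3 LOGARITHMIC GROWTH

Call a round *regular* if it is not misled, $S\ge\tau$, $w/4\le4\Delta-\varepsilon$ and $p=1/(\lambda y)$. On a regular round $\lambda'\in\mathcal I$. Every other round is either misled or has $p_{t,2}\le C\pi_t$. By (19) and (22), irregular rounds contribute finitely many expected pulls of arm 2.

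Increasing $\tau$ only increases $\log Y$. By (21) with $b=0$, the drift of $\log Y_t$ on late regular rounds is at least $p_{t,2}(\min_{\mathcal I}G_0-\varepsilon)$.

On all other rounds the drift is at least $-Cp_{t,2}$. For $S\ge\tau$ this follows from (21). For $S<\tau$ it follows from $p_{t,2}\ge1/16$ and $\mathbb E_t|Z|\le1$.

Finally, $\mathbb E\log Y_{T+1}\le\log(T+\tau_{T+1})$. Summing the drifts gives

$$\big(\min_{\mathcal I}G_0-\varepsilon\big)\,\mathbb EN_2(T)\le\log T+C.$$

Divide by $\log T$, let $T\to\infty$, and then let $\varepsilon\downarrow0$. Since $G_0(4\Delta)=\mathrm{kl}_2$, Theorem 3 follows. ∎
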